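# On the Number of Flows Needed for Generative Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative sufficient dimension reduction (GenSDR) handles a response in a metric space by training one conditional flow for each member of an ensemble of scalar transformations. Its exhaustiveness rests on an infinite ensemble, while its implementation uses a finite one. We study how many members are needed when the sufficient predictor has dimension $d$. For radial kernel sections and regular models with bounded Euclidean responses, the answer is exactly $d+1$ in three or more response dimensions. In the plane it lies between $\sqrt d$ and $\lceil2\sqrt d\,\rceil$. If the conditional law is only continuous in the predictor, one model with $d=1$ defeats every finite smooth ensemble. In contrast, under any Hölder condition and a mild condition on atoms, a single random mixture is almost surely exhaustive, for every $d$ and every Polish response space. For regular models, the resulting one-flow estimator recovers the sufficient predictor at a polynomial rate whose exponent does not involve the response dimension.

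## 1 Introduction

Sufficient dimension reduction (SDR) replaces covariates $X\in\mathbb R^{d_x}$ by a representation that retains what they say about a response $Y$. The nonlinear theory of Lee et al. (2013) starts from
$$Y\perp\!\!\!\perp X\mid R_0(X),\qquad R_0:\mathbb R^{d_x}\to\mathbb R^d .$$
Its target is the central $\sigma$-field $\mathcal G_{Y|X}$, the smallest sub-$\sigma$-field of $\sigma(X)$ given which $X$ and $Y$ are independent. A representation $R$ is *exhaustive* if $\mathcal G_{Y|X}\subseteq\sigma(R(X))$.

Xu, Yu and Huang (2025), henceforth XYH, introduced GenSDR, which learns $R$ by fitting a conditional velocity field. For responses in a metric space they adopt the ensembles of Yin and Li (2011) and Zhang et al. (2024). A flow is fitted to $h(Y)$ for each $h$ in a class $\mathcal H$, and all flows share one representation. This is justified when
$$\mathcal G_{Y|X}\subseteq\bigvee_{h\in\mathcal H}\mathcal G_{h(Y)|X},\tag{1}$$
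and their Lemma 6 gives (1) when $\mathcal H$ has dense span. The implemented method keeps finitely many functions. In their experiments these are kernel sections centred at half of the $n$ observed responses, so $n/2$ flows are trained. No guarantee is given for a finite ensemble. The BENN method of Tang and Li (2024) uses only the conditional mean of each $h(Y)$, and in general lets the ensemble grow with $n$.

For scalar measurements, the relevant counts are well understood. An analytic model with $d$ parameters is identified by $2d+1$ generic measurements (Sontag, 2002; Amir et al., 2023). Pointwise or almost sure identification takes $d+1$ (Alberti et al., 2026; Barański et al., 2020). A flow, however, learns an entire distribution, so these counts need not be sharp for GenSDR.

Several results concern such distribution-valued measurements. One random linear projection separates two fixed laws under a moment condition (Cuesta-Albertos et al., 2007), whereas (1) involves a continuum of laws. Agranovsky and Quinto (1996) describe the planar sets of centres whose spherical means determine every compactly supported function. Salman (2016) treats particular finite-parameter families, and Song and Zhang (2026) exhibit two laws with equal distance distributions from two centres. We know of no earlier determination of the number of centres needed for general $d$-dimensional models.

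**Table 1.** Number of ensemble members needed for exhaustiveness. Here $d_y$ is the response dimension.

| Ensemble | Information used | Model | Number needed |
|---|---|---|---|
| Arbitrary functions | Conditional means | Regular | At least $d+1$ |
| Kernel sections, $d_y\ge3$ | Conditional laws | Regular | Exactly $d+1$ |
| Kernel sections, $d_y=2$ | Conditional laws | Regular | $\lfloor\sqrt d\rfloor+1$ to $\lceil2\sqrt d\,\rceil$ |
| Smooth functions, $d_y\ge2$ | Conditional laws | Continuous, $d=1$ | No finite number |
| Random mixture | Conditional laws | Hölder, condition (A) | One |

This paper makes three contributions, summarized in Table 1. First, we prove lower bounds for the ensemble of XYH, with upper bounds that match exactly for $d_y\ge3$ and within a factor of two for $d_y=2$. The upper bound $d+1$ is the familiar count. What is new is that whole distributions cannot beat it when $d_y\ge3$, but reduce it to order $\sqrt d$ in the plane. Second, we show that continuity, the regularity used in the population theory of XYH, does not permit any finite smooth ensemble. Third, we construct an exhaustive ensemble with one member and give it a sample-level guarantee.

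The closest precedent for the third contribution is the preprint *Inverse problems with a single random measurement* (2026), which identifies finite-dimensional unknowns from one random input. We use the same principle: one measurement with infinitely many components can replace many scalar ones. The dimension count behind it goes back at least to Sauer et al. (1991). The work specific to our setting is to show that the law of $h(Y)$, which is nonlinear in $h$, supplies infinitely many independent equations, even where its derivative in $h$ has finite rank.

Section 2 fixes the setting, and Section 3 presents an example. Section 4 gives the general lower bounds, Section 5 develops the one-flow method, and Section 6 concludes. Proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Ensembles and flows

Let $Y$ take values in a Polish metric space $\Omega$, and let $Z=R_0(X)\in[0,1]^d$. The conditional law of $Y$ given $X$ is $P_Z$, where $(P_z)_{z\in[0,1]^d}$ is weakly continuous. This family and the law of $Z$ form a *model*.

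We compare $\sigma$-fields up to null sets. A sub-$\sigma$-field of $\sigma(X)$ is sufficient exactly when $P_Z$ is measurable with respect to it (see also Zeng and Bura, 2026). Writing $h_\#$ for pushforward by $h$, we thus have
$$\mathcal G_{Y|X}=\sigma(P_Z),\qquad \mathcal G_{h(Y)|X}=\sigma(h_\#P_Z).$$

An *ensemble* is a finite set $\mathcal H$ of bounded continuous functions on $\Omega$. It is *exhaustive* if (1) holds. For $h\in\mathcal H$, put $W=h(Y)$ and $W_t=(1-t)\eta+tW$, where $\eta\sim N(0,1)$ is independent of $(X,Y)$. With an early stopping parameter $\tau\in(0,1/2]$, ensemble GenSDR minimizes
$$\sum_{h\in\mathcal H}\int_0^{1-\tau}\mathbb E\{W-\eta-g_h(R(X),W_t,t)\}^2\,dt\tag{2}$$
over $R$ and the functions $g_h$. The optimal velocity
$$b_0(x,w,t)=\mathbb E[W-\eta\mid X=x,W_t=w]$$
depends on $x$ only through $h_\#P_{R_0(x)}$. Any representation that determines these laws therefore attains the minimum of (2).

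Call a finite signed measure $\mu$ *invisible* to $\mathcal H$ if $h_\#\mu=0$ for every $h\in\mathcal H$.

**Lemma 1.** *An ensemble is exhaustive if and only if there is a Borel set $E$ with $\mathbb P(Z\in E)=1$ such that no difference $P_z-P_{z'}$, with $z,z'\in E$, is both nonzero and invisible.*

### 2.2 Classes of models

Let $\|f\|_{\rm BL}=\|f\|_\infty+\mathrm{Lip}(f)$, and denote the dual norm on signed measures by the same symbol.

**Definition 1.** A model is *Hölder* if $\|P_z-P_{z'}\|_{\rm BL}\le C|z-z'|^\alpha$ for some $C<\infty$ and $\alpha\in(0,1]$.

**Definition 2.** A model is *regular* if $P_z=p_z\nu$ for a $\sigma$-finite measure $\nu$, and the map $z\mapsto p_z\in L^1(\nu)$ satisfies two conditions:

1. it extends to a $C^2$ map on a neighbourhood of $[0,1]^d$;
2. it is injective on $[0,1]^d$ and has an injective derivative at every point there.

Let $\mathcal M(d,d_y)$ consist of the regular models in which $\nu$ is Lebesgue measure on a bounded subset of $\mathbb R^{d_y}$. The law of $Z$ is unrestricted in all these classes.

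### 2.3 Notations

We identify an integrable function on $\mathbb R^{d_y}$ with the measure it defines, and write $\|\mu\|_{\rm TV}=|\mu|(\Omega)$. Let $Q=[-1,1]^{d_y}$, and let $p_*$ be the density on $Q$ proportional to $e^{-|y|^2/2}$.

The *kernel section* at a reference point $a$ is $y\mapsto\kappa(|y-a|)$, where $\kappa:[0,\infty)\to[0,1]$ is continuous and strictly decreasing. This covers Gaussian and Laplace kernels. By the Weierstrass theorem, a compactly supported $\mu$ is invisible to this section exactly when
$$T_a\mu:=\Big(\int|y-a|^{2j}\,d\mu(y)\Big)_{j\ge0}=0.$$
We then say that $\mu$ is invisible from $a$.

## 3 An illustrative example

### 3.1 Conditional laws on a sphere

Let $V$ be a $(d+1)$-dimensional space of smooth functions with integral zero and compact support in the interior of $Q$. Fix a basis $f_0,\dots,f_d$. Let $s(z)\in S^d$ be the inverse stereographic projection of $4z-(2,\dots,2)$. Take $X=Z$ uniform on $[0,1]^d$ and
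$$p_z=p_*+\varepsilon\sum_{i=0}^d s_i(z)f_i.\tag{3}$$
For small $\varepsilon>0$ this model belongs to $\mathcal M(d,d_y)$. It also satisfies the two-sided Hessian bound used in Theorem 3 of XYH:
$$\tfrac12I\preceq\nabla_y^2(-\log p_z)\preceq2I\quad\text{on }Q.\tag{4}$$

**Proposition 1.** *If a nonzero element of $V$ is invisible to $\mathcal H$, then $\mathcal H$ is not exhaustive for model (3). Moreover, some smooth representation with values in $\mathbb R^d$ minimizes (2) and is not exhaustive.*

The same proof applies to conditional means. Any $d$ bounded functions $h_\ell$ impose only $d$ linear conditions $\int h_\ell f=0$ on $V$. Their conditional means therefore never generate $\mathcal G_{Y|X}$ in model (3).

### 3.2 Failure of $d$ reference points

A kernel section appears to impose infinitely many conditions, but on a suitable space it imposes only one. Let $d_y\ge3$, and let $\chi\ge0$ be a smooth radial function of integral one, supported in the open unit ball. The homogeneous harmonic polynomials of degree $d$ form a space of dimension at least $2d+1$. For each such polynomial $H$, the Funk–Hecke formula gives
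$$\int|y-a|^{2j}H(y)\chi(y)\,dy=c_j(|a|)\,H(a),$$
where $c_j$ does not depend on $H$. Thus $H\chi$ is invisible from every zero of $H$, a standard observation about spherical means.

Take for $V$ any $(d+1)$-dimensional space of these functions $H\chi$. For any $d$ points, some nonzero $H\chi\in V$ has $H$ vanishing at all of them. Proposition 1 gives the following.

**Corollary 1.** *For $d_y\ge3$, there is a model in $\mathcal M(d,d_y)$, satisfying (4), for which no choice of $d$ reference points is exhaustive.*

After translation and scaling, this applies to $2\times2$ positive definite matrices with the Frobenius metric, the response space in Section 7.2 of XYH.

## 4 Lower bounds for general cases

### 4.1 The number of reference points

Let $m^*(d,d_y)$ be the least $m$ such that, for every model in $\mathcal M(d,d_y)$, the kernel sections at $m$ independent copies of $Y$ are almost surely exhaustive.

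**Theorem 1.** *For every $d\ge1$,*
$$m^*(d,d_y)=d+1\quad(d_y\ge3),\qquad\lfloor\sqrt d\rfloor+1\le m^*(d,2)\le\lceil2\sqrt d\,\rceil .$$
*The upper bounds hold for Lebesgue-almost every choice of reference points. Each lower bound is witnessed by one model satisfying (4), in which every choice of fewer points fails.*

The planar bound comes from a rank inequality. For a nonzero finite-dimensional space $V$ of compactly supported signed measures on $\mathbb R^{d_y}$, put $\rho(V)=\max_a\operatorname{rank}(T_a|_V)$.

**Lemma 2.** *The maximum is attained at almost every $a$, and $\rho(V)\ge1$. If $d_y=2$, then*
$$\dim V\le\rho(V)\{\rho(V)+1\}.$$

Section 3.2 gives spaces of arbitrarily large dimension with $\rho(V)=1$ when $d_y\ge3$. In the plane, a generic reference point removes at least about $\sqrt{\dim V}$ dimensions. The spaces built in Section B.1 attain equality in Lemma 2.

### 4.2 Continuous models

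Without quantitative regularity in $z$, the dimension $d$ gives no control over the ensemble size.

**Theorem 2.** *Let $d_y\ge2$. There is a model on $Q$ with $d=1$ and $X=Z$ uniform, such that*

1. *$z\mapsto p_z$ is continuous into $C^2(Q)$, and (4) holds;*
2. *no finite ensemble whose members are $C^\infty$ on a common nonempty open subset of $Q$ is exhaustive.*

The model is fixed before the ensemble is chosen. The theorem thus covers ensembles tailored to the true distribution, including Gaussian sections, Laplace sections and ReLU networks. Its proof counts derivatives, in the spirit of the classical obstructions to smooth linear superpositions (Vitushkin and Henkin, 1967).

## 5 Beyond kernel sections

### 5.1 Population-level validity of one flow

Let $e_1,e_2,\dots$ be functions on $\Omega$ with $\|e_j\|_{\rm BL}\le1$. Assume they are *determining*: no nonzero finite signed measure annihilates all of them.

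Such sequences exist on every Polish metric space. One can take rescaled finite products of truncated distances to points of a countable dense set. If $\Omega$ is compact, one can take rescaled sections of a Lipschitz universal kernel at a dense sequence of reference points.

Fix weights $\omega_j>0$ with $\sum_j\omega_j\le1$. With independent $\xi_j$ uniform on $[-1,1]$, define
$$h=\sum_{j\ge1}\omega_j\xi_je_j.\tag{5}$$
The excess loss of the single flow for $W=h(Y)$, over times up to $1/2$, is
$$\Delta_h(g,R)=\int_0^{1/2}\mathbb E\{g(R(X),W_t,t)-b_0(X,W_t,t)\}^2\,dt .$$
We impose one condition on atoms.

**(A)** Some countable set contains every atom of every $P_z$.

This holds if the laws $P_z$ are atomless, or if they are dominated by one $\sigma$-finite measure.

**Theorem 3.** *Consider a Hölder model satisfying (A). With probability one over the draw of $h$,*
$$h_\#P_z=h_\#P_{z'}\ \Longrightarrow\ P_z=P_{z'}\qquad\text{for all }z,z'\in[0,1]^d.$$
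*Consequently, $\mathcal G_{h(Y)|X}=\mathcal G_{Y|X}$, and every $R$ with $\Delta_h(g,R)=0$ for some $g$ is exhaustive.*

Neither hypothesis can be dropped. A mixture of Gaussian sections is smooth, so Theorem 2 shows that continuity is not enough. If $Y=Z$ is uniform on $[0,1]^2$, then (A) fails, and no smooth scalar function is injective on a set of full measure.

### 5.2 Empirical convergence rate

Measure the insufficiency of a representation by
$$\mathcal E(R)=\mathbb E\big|Z-\mathbb E[Z\mid R(X)]\big|^2+\mathbb E\|P_{Y|X}-P_{Y|R(X)}\|_{\rm TV}^2 .$$
In a regular model, $\mathcal E(R)=0$ exactly when $R$ is exhaustive.

**Theorem 4.** *Consider a regular model. For almost every $h$ in (5), there is a constant $C<\infty$ such that*
$$\mathcal E(R)\le C\,\Delta_{\tilde h}(g,R)$$
*for all measurable $g$ and $R$, and all measurable $\tilde h:\Omega\to[-1,1]$ with $\|\tilde h-h\|_\infty\le1/C$.*

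In particular, the series (5) can be truncated. No regularity of the fitted velocity is required.

Suppose now that $X\in[0,1]^{d_x}$ and $R_0$ is Lipschitz. Put
$$d^*=\max(d_x,d+2),\quad \epsilon_n=n^{-1/(d^*+2)},\quad\Lambda_n=e^{(\log n)^{2/3}},\quad A_n=1+2\sqrt{\log n}.$$
We use two finite classes, both defined through the supremum norm.

- The class $\mathcal F_1$ is a smallest $\epsilon_n$-net within the $\Lambda_n$-Lipschitz functions $u:[0,1]^d\times[-A_n,A_n]\times[0,1/2]\to[-1,1]$. We extend each $u$ by clipping its second argument, and set $g_u(z,w,t)=\{u(z,w,t)-w\}/(1-t)$.
- The class $\mathcal F_2$ is a smallest $(\epsilon_n/\Lambda_n)$-net within the $\Lambda_n$-Lipschitz maps $[0,1]^{d_x}\to[0,1]^d$.

Let $h_n$ be the sum of the first $n$ terms of (5), chosen independently of an i.i.d. sample $(X_i,Y_i)_{i\le n}$. Set $W_i=h_n(Y_i)$. Draw independent $\eta_i\sim N(0,1)$ and $t_i\sim U[0,1/2]$, and define
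$$(\hat u,\hat R)\in\operatorname*{argmin}_{u\in\mathcal F_1,\,R\in\mathcal F_2}\sum_{i=1}^n\big\{W_i-\eta_i-g_u\big(R(X_i),(1-t_i)\eta_i+t_iW_i,t_i\big)\big\}^2 .$$

**Theorem 5.** *Consider a regular model with $X$ and $R_0$ as above. For almost every $(\xi_j)$,*
$$\mathbb E\big[\mathcal E(\hat R)\mid(\xi_j)\big]\le n^{-2/(d^*+2)+o(1)}.$$

Theorem 3 of XYH requires Euclidean, log-concave responses and has effective dimension $\max(d_x,d+d_y+1)$. Its bound decays logarithmically for the straight-line interpolant. Theorem 5 is polynomial, allows any Polish response space, and has no $d_y$ in its exponent. The targets differ, however: they bound the error of generating $Y$, while we bound the information missing from $\hat R(X)$.

## 6 Conclusion

The number of flows that GenSDR needs depends on how its ensemble is built. Kernel sections need $d+1$ flows in three or more response dimensions and order $\sqrt d$ in the plane. One random mixture suffices under Hölder regularity and (A), while no finite smooth ensemble suffices under continuity alone.

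We have not determined the leading constant in the plane. The constant in Theorem 4 depends on the model and on the draw of $h$, and we give no bound for it, so several flows may still help in finite samples. Theorem 5 uses nets of Lipschitz functions rather than neural networks, and we do not claim that its rate is optimal.

## Supplementary Material

### A Proofs for Sections 2 and 3

#### A.1 Proof of Lemma 1

Put $T(P)=(h_\#P)_{h\in\mathcal H}$. If $\mathcal H$ is exhaustive, then $P_Z=\phi(T(P_Z))$ almost surely for some measurable $\phi$. Let $E$ be the set of $z$ for which this equality holds.

Conversely, by inner regularity we may take $E$ to be $\sigma$-compact. The continuous map $T$ is injective on the $\sigma$-compact set $\{P_z:z\in E\}$. Its inverse there is Borel, so $P_Z$ is almost surely a measurable function of $T(P_Z)$. ∎

#### A.2 Proof of Proposition 1

Choose a unit vector $v$ such that $\sum_iv_if_i$ is invisible, and let $r(u)=u-2\langle u,v\rangle v$. The law of $s(Z)$ is equivalent to surface measure on $s([0,1]^d)$. This set contains a cap larger than a hemisphere.

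If $\mathbb P(Z\in E)=1$, then $s(E)$ covers more than half of the sphere. Hence $s(E)\cap r(s(E))$ has positive area. There are therefore $z,z'\in E$ with $s(z')=r(s(z))$ and $\langle s(z),v\rangle\ne0$. The difference
$$p_z-p_{z'}=2\varepsilon\langle s(z),v\rangle\sum_iv_if_i$$
is nonzero and invisible, and Lemma 1 applies.

Let $R(z)$ be the orthogonal projection of $s(z)$ onto $v^\perp\cong\mathbb R^d$. Each $h_\#P_z$ is an affine function of $R(z)$, so $R$ minimizes (2). The pairs just found satisfy $R(z)=R(z')$. Thus $P_Z$ is not almost surely a function of $R(Z)$. ∎

### B Proofs for Section 4

#### B.1 Lower bounds in Theorem 1

Corollary 1 covers $d_y\ge3$. For $d_y=2$, identify the plane with $\mathbb C$, let $\partial,\bar\partial$ be the Wirtinger derivatives, and put $m=\lfloor\sqrt d\rfloor$. Consider the real differential operators
$$L=\operatorname{Re}\sum_{p\ge m,\ q\ge0,\ p+q\le2m-1}c_{pq}\,\partial^p\bar\partial^q,\qquad c_{pq}\in\mathbb C.$$
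Since $q<m\le p$, the monomials and their conjugates are all distinct. These operators therefore form a real space of dimension $m(m+1)$.

Write $(j)_p=j(j-1)\cdots(j-p+1)$. For $a\ne0$,
$$\big(L|\cdot-a|^{2j}\big)(0)=|a|^{2j}\operatorname{Re}\sum c_{pq}(-a)^{-p}(-\bar a)^{-q}(j)_p(j)_q .$$
The last factor is a real polynomial in $j$, of degree at most $2m-1$ and divisible by $(j)_m$. Such polynomials form an $m$-dimensional space. Hence at most $m$ linear conditions on $L$ ensure that
$$\big(L|\cdot-a|^{2j}\big)(0)=0\quad\text{for all }j\ge0.\tag{6}$$
For $a=0$, (6) holds automatically because $p\ne q$.

Let $\chi$ be a radial bump as in Section 3.2, and let $L^*$ be the formal adjoint of $L$. Taking Fourier transforms shows that $L\mapsto L^*\chi$ is injective, and $L^*\chi$ has integral zero.

The convolution $u_j=|\cdot|^{2j}*\chi$ is a radial polynomial, hence a linear combination of the functions $|\cdot|^{2i}$. So (6) gives
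$$\int|y-a|^{2j}L^*\chi(y)\,dy=\big(L[u_j(\cdot-a)]\big)(0)=0 .$$

Choose an $(m^2+1)$-dimensional space of functions $L^*\chi$. Any $m$ reference points impose at most $m^2$ conditions on it, so they leave a nonzero invisible element. Since $m^2\le d$, we can enlarge this space to a $(d+1)$-dimensional space $V$ as in Section 3.1. Proposition 1 completes the proof. ∎

#### B.2 Proof of Lemma 2

The minors of $T_a|_V$ are polynomials in $a$, so the maximal rank is attained almost everywhere. If $T_a\mu=0$ for all $a$, then $\int e^{-|y-a|^2}d\mu(y)=0$ for all $a$. Fourier transformation gives $\mu=0$. Thus $\rho:=\rho(V)\ge1$.

Now let $d_y=2$ and $D=\dim V$. We use the standard device of degenerating a subspace to its leading monomials.

*Step 1: complexification.* Pass to $V+\mathrm iV$, which has complex dimension $D$. The moments $M_{pq}(\mu)=\int y^p\bar y^q\,d\mu$ determine $\mu$. Consider the linear map
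$$\mu\mapsto\Big(\int(y-a)^j(\bar y-b)^j\,d\mu\Big)_{j\ge0}.$$
Its minors of order $\rho+1$ are polynomials in $(a,b)\in\mathbb C^2$. They vanish when $b=\bar a$, and hence vanish identically.

Substitute $a=-1/s$ and $b=-1/t$, and multiply row $j$ by $(st)^j$. For all $s,t\neq0$, the map
$$S_{s,t}\mu=\Big(\sum_{p,q\le j}\binom jp\binom jq s^pt^qM_{pq}(\mu)\Big)_{j\ge0}$$
then has rank at most $\rho$.

*Step 2: leading monomials.* Well-order the pairs $(p,q)$ by the weight $p+\sqrt2\,q$. The leading pair of $\mu\ne0$ is the least pair with $M_{pq}(\mu)\ne0$. Gaussian elimination gives a basis $\mu_1,\dots,\mu_D$ with distinct leading pairs $(p_i,q_i)$ and leading moments equal to one.

Take $s=\delta$ and $t=\delta^{\sqrt2}$. As $\delta\downarrow0$, for each $j$,
$$\delta^{-p_i-\sqrt2q_i}(S_{s,t}\mu_i)_j\longrightarrow B_i(j):=\binom j{p_i}\binom j{q_i}.$$
Minors of order $\rho+1$ vanish in the limit. The polynomials $B_1,\dots,B_D$ therefore span a space $U$ of dimension $r\le\rho$.

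*Step 3: counting.* For a nonzero polynomial $B$, let $o(B)$ be the least nonnegative integer at which it does not vanish. On a space of dimension $i$, the function $o$ takes at most $i$ values, because polynomials with distinct values of $o$ are linearly independent.

The degree takes exactly $r$ values $n_1<\dots<n_r$ on $U\setminus\{0\}$. The elements of degree at most $n_i$ form a space of dimension $i$. Hence the pair $(\deg B,o(B))$ takes at most $1+\dots+r=r(r+1)/2$ values on $U\setminus\{0\}$.

Finally, $\deg B_i=p_i+q_i$ and $o(B_i)=\max(p_i,q_i)$. These two numbers determine $(p_i,q_i)$ up to interchange. Thus $D\le r(r+1)\le\rho(\rho+1)$. ∎

#### B.3 Upper bounds in Theorem 1

Put $m_0=d$ if $d_y\ge3$, and $m_0=\lceil2\sqrt d\,\rceil-1$ if $d_y=2$.

*Step 1: linear spaces.* Let $\dim V\le d$. We claim that, for almost every $\mathbf a=(a_1,\dots,a_{m_0})$, no nonzero element of $V$ is invisible from all the points of $\mathbf a$. Since minors are polynomials, it suffices to find one such tuple.

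Choose the points successively, each attaining the maximal rank on the subspace that is still invisible. Each point lowers the dimension of a nonzero subspace by at least one. This settles $d_y\ge3$.

In the plane, put $N_m=\lfloor(m+1)^2/4\rfloor$, so that $N_m-N_{m-1}=\lceil m/2\rceil$. Suppose the current subspace has dimension $D\le N_m$ and maximal rank $\rho$.

- If $\rho\ge\lceil m/2\rceil$, then $D-\rho\le N_{m-1}$.
- Otherwise $\rho<m/2$, and Lemma 2 gives $D-\rho\le\rho^2\le N_{m-1}$.

Since $d\le N_{m_0}$ and $N_0=0$, the claim follows.

*Step 2: countable fibres.* Let $V_z=\{\partial_vp_z:v\in\mathbb R^d\}$, a space of dimension $d$. Let $O$ be the set of pairs $(\mathbf a,z)$ for which no nonzero element of $V_z$ is invisible from $\mathbf a$. This set is relatively open.

If $(\mathbf a,z')\in O$, then some $d$ of the functions $z\mapsto\int|y-a_\ell|^{2j}p_z(y)\,dy$ have an invertible Jacobian at $z'$. They are jointly injective near $z'$. Consequently, the set
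$$F(\mathbf a,z)=\{z'\ne z:(\mathbf a,z')\in O,\ P_z-P_{z'}\text{ is invisible from }\mathbf a\}$$
consists of isolated points and is countable.

*Step 3: one more point.* Call $(\mathbf a,a,z)$ bad if $(\mathbf a,z)\notin O$, or if $T_a(P_z-P_{z'})=0$ for some $z'\in F(\mathbf a,z)$. The bad set is Borel, being the union of a closed set and a projection of a $\sigma$-compact set.

For fixed $z$, the bad pairs $(\mathbf a,a)$ are Lebesgue null. This follows from Step 1, Step 2, and Lemma 2 applied to the span of each nonzero difference $P_z-P_{z'}$.

By Fubini's theorem, for almost every $(\mathbf a,a)$, the set $E$ of $z$ that are not bad satisfies $\mathbb P(Z\in E)=1$. No two distinct points of $E$ have a difference invisible from all $m_0+1$ reference points. Lemma 1 gives exhaustiveness. Since $Y$ has a density, this applies almost surely to independent copies of $Y$. ∎

#### B.4 Proof of Theorem 2

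*Step 1: the model.* Let $(u,v):[0,1]\to[0,1]^2$ be the Hilbert curve, which is continuous and preserves Lebesgue measure. Following Steinhaus (1936), set $\gamma_j=2\,u\circ v^{\circ(j-1)}-1$. These functions are continuous. By induction, the variables $\gamma_j(Z)$ are independent and uniform on $[-1,1]$.

List the nonconstant elements of the real trigonometric orthonormal basis of $Q$ as $\psi_1,\psi_2,\dots$, in order of nondecreasing frequency. Then $\|\psi_j\|_{C^2}\le Cj^2$. Define
$$p_z=p_*+\varepsilon\sum_{j\ge1}j^{-4}\gamma_j(z)\psi_j .$$
The series converges in $C^2(Q)$, uniformly in $z$. For small $\varepsilon>0$ it defines probability densities satisfying assertion 1.

*Step 2: an invisible function.* Let $h_1,\dots,h_m$ be smooth on an open set $O$ in the interior of $Q$. Since $d_y\ge2$, we can choose $N$ with $\binom{N+d_y}{d_y}>m(N+1)$.

Consider the matrix with entries $\partial^\beta(h_\ell^i)(y)$. Its rows are indexed by $(\ell,i)$ with $0\le i\le N$, and its columns by multi-indices $\beta$ with $|\beta|\le N$. It has more columns than rows. Near a point of maximal rank its rank is constant. It therefore has a smooth, nowhere vanishing null vector $(c_\beta(y))$ on some open set $O'\subseteq O$.

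Put $L=\sum_\beta c_\beta\partial^\beta$. For smooth $\phi$, the derivatives of $\phi\circ h_\ell$ at $y$ up to order $N$ depend only on the degree-$N$ Taylor polynomial of $\phi$ at $h_\ell(y)$. Hence $L(\phi\circ h_\ell)=0$ on $O'$.

Since $L\ne0$, there is $\zeta\in C_c^\infty(O')$ with $f=L^*\zeta\ne0$. Integration by parts gives $\int\phi(h_\ell)f=0$ for all $\phi$ and $\ell$. Thus $f$ is invisible. In particular, it has integral zero.

*Step 3: collisions.* The Fourier coefficients $\hat f_j$ decay faster than every power of $j$. Choose $\delta>0$ so that the numbers $b_j=\delta j^4\hat f_j/\varepsilon$ satisfy $\sum_j|b_j|<1$.

Let $\lambda$ be the uniform product measure on $K=[-1,1]^{\mathbb N}$, and put $B=K\cap(K-b)$. Then
$$\lambda(B)=\prod_j(1-|b_j|/2)>0,$$
and translation by $b$ carries $\lambda|_B$ to $\lambda|_{B+b}$.

Let $E$ have full probability. We may shrink it to be $\sigma$-compact, and then $\lambda(\gamma(E))=1$. For almost every $x\in B$, both $x$ and $x+b$ lie in $\gamma(E)$. Hence there are $z,z'\in E$ with $p_{z'}-p_z=\delta f$. Lemma 1 completes the proof. ∎

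### C Proofs for Section 5

#### C.1 Auxiliary results

**Lemma C.1.** *Let $\Theta\subset\mathbb R^N$ be compact. Let $\Phi(\theta,s)\in\mathbb R^r$ be a polynomial in $s\in\mathbb R^r$ whose coefficients are $\alpha$-Hölder in $\theta\in\Theta$. If $r\alpha>N$, then the set*
$$\{s:\Phi(\theta,s)=0\text{ and }\det D_s\Phi(\theta,s)\ne0\text{ for some }\theta\}$$
*is Lebesgue null.*

*Proof.* Near a point with nonzero determinant, $|s-s'|\le C|\Phi(\theta,s)-\Phi(\theta,s')|$. Two zeros $(\theta,s)$ and $(\theta',s')$ in this neighbourhood therefore satisfy
$$|s-s'|\le C|\Phi(\theta',s')-\Phi(\theta,s')|\le C'|\theta-\theta'|^\alpha.$$
Cover $\Theta$ by $O(\delta^{-N})$ cubes of side $\delta$. The corresponding values of $s$ have outer measure $O(\delta^{r\alpha-N})$, which tends to zero. Countably many such neighbourhoods suffice. ∎

**Proposition C.1.** *Let $\Theta\subset\mathbb R^N$ be compact, and let $\theta\mapsto\mu_\theta$ be a family of finite signed measures that is $\alpha$-Hölder in $\|\cdot\|_{\rm BL}$. Suppose all their atoms lie in one countable set. Then, almost surely, $h_\#\mu_\theta\ne0$ for every $\theta$ with $\mu_\theta\ne0$.*

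*Proof.* For $c\in[-1,1]^q$, put $\pi_c(x)=\prod_{i\le q}(x-c_i)$. We use two kinds of systems of $r$ equations:
$$\int h^i\,d\mu_\theta=0\quad(1\le i\le r),\qquad r\alpha>N;\tag{7}$$
$$\int\pi_c(h)e_i\,d\mu_\theta=0\quad(i\in I,\ |I|=r),\qquad r\alpha>N+q.\tag{8}$$

Fix one system and a set $J$ of $r$ indices. Consider the event that the system has a solution, $\theta$ or $(\theta,c)$, at which its Jacobian with respect to $(\xi_j)_{j\in J}$ is invertible. This event is a projection of a $\sigma$-compact set, so it is measurable.

Condition on $(\xi_j)_{j\notin J}$. Since bounded Lipschitz functions form an algebra, the equations are polynomials in $(\xi_j)_{j\in J}$ with $\alpha$-Hölder coefficients. By Lemma C.1, the event has probability zero.

Discard these countably many events. The $e_j$ separate points, so we may also assume that $h$ is injective on the countable set of atoms. Suppose that $\mu=\mu_\theta\ne0$ and $h_\#\mu=0$. Let $S$ be the support of $h_\#|\mu|$. There are three cases.

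*Case 1: $\mu$ has finite support.* Then $h$ is injective on this support, so $h_\#\mu\ne0$. This is a contradiction.

*Case 2: $S$ is infinite.* System (7) holds. Its Jacobian with respect to all the $\xi_j$ has entries $\omega_j\int ih^{i-1}e_j\,d\mu$.

A linear relation among the rows would give a nonzero polynomial $\pi$ with $\int\pi(h)e_j\,d\mu=0$ for all $j$. The determining property would give $\pi(h)\mu=0$, so $\pi$ would vanish on the infinite set $S$. The rows are therefore independent, and some $r\times r$ minor is nonzero. This is a discarded event.

*Case 3: $S=\{c_1,\dots,c_q\}$ is finite and $\mu$ has infinite support.* Here $\pi_c(h)=0$ holds $|\mu|$-almost everywhere, so (8) holds for every $I$. The $c_i$ are distinct, so $\tilde\mu=\pi_c'(h)\mu$ has the same null sets as $\mu$.

The span of the $e_i$ is dense in $L^2(|\tilde\mu|)$. Indeed, if $f$ is orthogonal to it, then the measure $f|\tilde\mu|$ annihilates every $e_i$. This $L^2$ space is infinite-dimensional, so we can choose $I$, of the required size, with $(e_i)_{i\in I}$ linearly independent in it.

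The Jacobian of (8) has entries $\omega_j\int e_ie_j\,d\tilde\mu$. A relation among its rows, with coefficients $\gamma_i$, would give $(\sum_{i\in I}\gamma_ie_i)\tilde\mu=0$. This contradicts the choice of $I$. Again some minor is nonzero, which is a discarded event. ∎

The next lemma uses the identity of Guo et al. (2005). Its connection with flow matching also appears in Pan et al. (2026). For bounded $W$ and an independent standard Gaussian $\eta$, the identity reads
$$I(W;W+\eta)=\tfrac12\int_0^1\mathbb E\big(W-\mathbb E[W\mid\sqrt s\,W+\eta]\big)^2\,ds,$$
where $I$ denotes mutual information.

**Lemma C.2.** *For bounded measurable $\tilde h$ and $W=\tilde h(Y)$,*
$$I(X;W+\eta\mid R(X))\le\Delta_{\tilde h}(g,R).$$

*Proof.* Put $S=R(X)$ and
$$D_t=\mathbb E\big(\mathbb E[W\mid X,W_t]-\mathbb E[W\mid S,W_t]\big)^2.$$
Since $W-\eta=(W-W_t)/(1-t)$, the projection property of conditional expectation gives
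$$\Delta_{\tilde h}(g,R)\ge\int_0^{1/2}(1-t)^{-2}D_t\,dt.$$
By the chain rule,
$$I(X;W+\eta\mid S)=I(W;W+\eta\mid S)-I(W;W+\eta\mid X).$$
Apply the identity conditionally to both terms, and substitute $s=t^2/(1-t)^2$. The difference equals $\int_0^{1/2}t(1-t)^{-3}D_t\,dt$. The result follows because $t\le1-t$ on this interval. ∎

#### C.2 Proof of Theorem 3

Apply Proposition C.1 to $\mu_{(z,z')}=P_z-P_{z'}$. This gives the displayed implication, and Lemma 1 gives equality of the central $\sigma$-fields.

If $\Delta_h(g,R)=0$, Lemma C.2 shows that the conditional law of $W+\eta$ given $X$ is $R(X)$-measurable. Dividing characteristic functions by that of $\eta$ shows the same for $h_\#P_Z$. Hence $\mathcal G_{Y|X}\subseteq\sigma(R(X))$. ∎

#### C.3 Proof of Theorem 4

Let $\Theta$ be the compact set of triples $(z,v,\lambda)$ with $|v|=1$, $\lambda\ge0$, and $z,z+\lambda v\in[0,1]^d$. Define
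$$\mu_{(z,v,\lambda)}=\Big(\int_0^1\partial_vp_{z+u\lambda v}\,du\Big)\nu .$$
This measure equals $(P_{z+\lambda v}-P_z)/\lambda$ if $\lambda>0$, and $(\partial_vp_z)\nu$ if $\lambda=0$. By regularity, it is never zero and is Lipschitz in the parameter for the total variation norm. Its atoms are atoms of $\nu$.

By Proposition C.1, almost surely $h_\#\mu_\theta\ne0$ for every $\theta$. Each $h_\#\mu_\theta$ is a real measure on $[-1,1]$ with total mass zero, so it has a nonzero Fourier coefficient of positive integer order. Compactness gives $N$ and $c>0$ such that
$$\max_{1\le j\le N}\Big|\int e^{\mathrm ijh}\,d\mu_\theta\Big|\ge2c\qquad(\theta\in\Theta).$$
Replacing $h$ by $\tilde h$ changes each integral by at most $N\|\tilde h-h\|_\infty\sup_\theta\|\mu_\theta\|_{\rm TV}$. For $\tilde h$ sufficiently close to $h$, the map $\phi(z)=(\int e^{\mathrm ij\tilde h}\,dP_z)_{1\le j\le N}$ therefore satisfies
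$$|\phi(z)-\phi(z')|\ge c|z-z'|.\tag{9}$$

Put $S=R(X)$. Given $S$, let $Z'$ be independent of $X$ and have the same conditional law as $Z$. Then $P_{Y|S}=\mathbb E[P_{Z'}\mid X]$. Jensen's inequality, Lipschitz continuity of $z\mapsto P_z$ in total variation, and (9) give
$$\mathcal E(R)\le C_1\mathbb E|Z-Z'|^2\le2C_1c^{-2}\,\mathbb E\big|\phi(Z)-\mathbb E[\phi(Z)\mid S]\big|^2 .$$
With $W=\tilde h(Y)$, we have $\phi_j(Z)=e^{j^2/2}\,\mathbb E[e^{\mathrm ij(W+\eta)}\mid X]$. Pinsker's inequality yields
$$\mathbb E\big|\phi_j(Z)-\mathbb E[\phi_j(Z)\mid S]\big|^2\le2e^{j^2}I(X;W+\eta\mid S).$$
Sum over $j\le N$ and apply Lemma C.2. ∎

#### C.4 Proof of Theorem 5

Fix $(\xi_j)$ for which Theorem 4 holds. Since $\|h_n-h\|_\infty\to0$, it suffices to bound $\mathbb E\Delta_{h_n}(g_{\hat u},\hat R)$.

The residual in the empirical loss equals $(W_i-u)/(1-t_i)$, with $u$ evaluated at the $i$th input. The estimator is thus least squares over a finite class, with responses and candidate functions bounded by $2$. The oracle inequality for this setting (Györfi et al., 2002, Theorem 7.1) gives
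$$\mathbb E\Delta_{h_n}(g_{\hat u},\hat R)\le2\min_{u\in\mathcal F_1,R\in\mathcal F_2}\Delta_{h_n}(g_u,R)+C\,\frac{1+\log(|\mathcal F_1||\mathcal F_2|)}n .$$
The classical entropy bound for Lipschitz classes gives
$$\log(|\mathcal F_1||\mathcal F_2|)\le CA_n(\Lambda_n/\epsilon_n)^{d+2}+C(\Lambda_n^2/\epsilon_n)^{d_x}\le n^{o(1)}\epsilon_n^{-d^*}.$$

It remains to bound the approximation error. By Bayes' formula, $b_0(x,w,t)=\{u_0(R_0(x),w,t)-w\}/(1-t)$, where
$$u_0(z,w,t)=\frac{\int h_ne^{G}\,dP_z}{\int e^{G}\,dP_z},\qquad G=\frac{twh_n-t^2h_n^2/2}{(1-t)^2}.$$
For $|w|\le A_n$ and $t\le1/2$, the function $G$ and its first derivatives in $(w,t)$ are bounded by $CA_n$. Also, $z\mapsto P_z$ is Lipschitz in total variation. Hence $u_0$ is $Ce^{CA_n}$-Lipschitz on this domain, and $|u_0|\le1$.

For large $n$, both $u_0$ and $R_0$ are therefore $\Lambda_n$-Lipschitz. Their nearest net elements approximate $u_0(R_0(x),w,t)$ within $2\epsilon_n$ whenever $|w|\le A_n$. Since $\mathbb P(|W_t|>A_n)\le2n^{-2}$, the minimum in the oracle inequality is $O(\epsilon_n^2)$. Finally, $\epsilon_n^{-d^*}/n=\epsilon_n^2=n^{-2/(d^*+2)}$. ∎
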